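# Estimation of a functional change–point with an arbitrary number of principal components

Claude

*Autonomous unpublished manuscript*

**Abstract**

The standard estimator of a change–point in the mean of independent curves is built from $d$ estimated principal components. Its limit distributions are known for fixed $d$ and separated eigenvalues. We let $d$ grow, up to a fraction of the sample size $n$, and drop the separation. Under a second moment alone, every choice $d\to\infty$, $d=o(n)$, locates every fixed change with bounded error. If the change lies outside the Cameron–Martin space of the noise, the probability of any error tends to zero. For changes inside this space we obtain limit distributions that do not depend on $d$. For Gaussian noise with an arbitrary covariance, a weighted version of the estimator has the same limit as the maximum likelihood estimator with known means and covariance, and we find the exact cost of larger $d$. The unweighted estimator has a phase transition at an explicit number of components, where its error passes from order $1$ through $n^{2/3}$ to $n$.

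**Keywords:** Cameron–Martin space; Change–point estimation; Exact recovery; Functional principal components; Phase transition

**AMS Subject Classification:** Primary 62R10, 62H25; Secondary 62G20

## 1 Introduction

Many procedures for functional observations begin by replacing each curve with its first $d$ estimated principal component scores. In change–point analysis this approach goes back to Berkes *et al.* (2009) for testing and to Aue *et al.* (2009) for estimation. How large $d$ can or should be has remained unclear. A small $d$ may miss the change. A large $d$ brings in eigenfunctions that cannot be estimated, and divides by eigenvalues that are almost zero. This paper determines what happens to the change–point estimator as $d$ grows.

We observe elements of $\mathcal L^2(\mathcal T)$ of the form
$$X_i=\mu+\Delta\,\mathbb I\{i>k^*\}+Y_i,\qquad i=1,\dots,n,\qquad k^*=\lfloor\theta n\rfloor, \tag{1.1}$$
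where $\Delta\ne0$ and $0<\theta<1$. Put $\vartheta=\theta(1-\theta)$ and $\theta_0=\min(\theta,1-\theta)$. The errors $Y_i$ are independent and identically distributed, with mean zero and $\mathbb E\|Y_1\|^2<\infty$. Their covariance operator $K$ has infinitely many positive eigenvalues $\lambda_1\ge\lambda_2\ge\dots$, with eigenfunctions $\varphi_\ell$.

Let $(\hat\lambda_\ell,\hat\varphi_\ell)$ be the ordered eigenpairs of $\hat K=n^{-1}\sum_i(X_i-\bar X_n)\otimes(X_i-\bar X_n)$. The estimator $\hat k_n$ of Aue *et al.* (2009) is the smallest maximizer of
$$\hat Q_n(k)=\frac1n\sum_{\ell=1}^d\frac1{\hat\lambda_\ell}\Big(\sum_{i=1}^k\langle X_i-\bar X_n,\hat\varphi_\ell\rangle\Big)^2,\qquad 1\le k<n. \tag{1.2}$$
To state their result, let $(\gamma_\ell,\psi_\ell)$ be the eigenpairs of $K+\vartheta\,\Delta\otimes\Delta$ and put $D=\sum_{\ell\le d}\langle\Delta,\psi_\ell\rangle^2/\gamma_\ell$. Throughout, $W$ is a two-sided standard Brownian motion and $t^\pm=\max(\pm t,0)$.

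**Theorem 1.1** (Aue *et al.*, 2009) *Let $d$ be fixed, $\lambda_1>\dots>\lambda_{d+1}$, $\mathbb E\|Y_1\|^4<\infty$ and $D>0$. If $\Delta$ is fixed, $\hat k_n-k^*$ converges in distribution to the maximizer of a two-sided random walk with drift. If $D\to0$ and $nD/\log\log n\to\infty$, then $D(\hat k_n-k^*)$ converges in distribution to the maximizer of $W(t)-(1-\theta)t^--\theta t^+$.*

Later work has kept $d$ small or has given up the projection. Aston and Kirch (2012) treat dependent errors with fixed $d$. Torgovitski (2015) aligns a component with the estimated change. Fremdt *et al.* (2014) let $d$ grow in the testing problem, slowly and under conditions on the eigenvalue gaps. Aue *et al.* (2018) avoid the case $D=0$ by using the unweighted $\mathcal L^2$ norm. Kirch *et al.* (2026) and Zhao and Feng (2026) bring the covariance back through regularized weights; the latter also prove a localization result, for a fixed grid of ridge parameters. To our knowledge, no limit distribution of $\hat k_n$ is available for growing $d$.

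We show that the eigenfunctions do not have to be estimated well. The form (1.2) is the squared length of a random projection of a step vector in $\mathbb R^n$. The law of this projection is invariant under permutations within the two segments, and under a group of rotations if the errors are Gaussian. These symmetries take the place of perturbation theory, and they are available for every $d$.

Several ingredients have a history. Perfect separation outside the Cameron–Martin space is known in supervised classification, see Delaigle and Hall (2012) and Berrendero *et al.* (2018). Läuter (1996) used rotation invariance to obtain exact null distributions of tests based on estimated components. Permutations within segments underlie the confidence sets of Hore and Ramdas (2026). The cost of a proportional dimension for Hotelling's test was found by Bai and Saranadasa (1996).

Section 2 contains the asymptotic results and Section 3 two results valid for finite $n$. Proofs are given in Section 4 and in two appendices.

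## 2 The estimators and their limit distributions

Terms of (1.2) with $\hat\lambda_\ell=0$ are omitted, and ties among eigenvalues are resolved by a measurable rule depending only on $\hat K$. Along with $\hat k_n$ we study $\tilde k_n$, the smallest maximizer of $\hat Q_n(k)/\{k(n-k)\}$. The symbol $\check k_n$ stands for either estimator. In Theorems 2.1 and 2.2, $d$ may be any function of $\hat K$. This covers rules based on explained variance or on the scree plot.

The size of the change is measured by
$$\rho(t)=\langle\Delta,(K+t)^{-1}\Delta\rangle,\qquad \rho=\lim_{t\downarrow0}\rho(t)\in(0,\infty],\qquad r=\frac{\vartheta\rho}{1+\vartheta\rho}\in(0,1]. \tag{2.1}$$
Thus $\rho$ is finite exactly when $\Delta$ belongs to the Cameron–Martin space, the range of $K^{1/2}$. In that case $\rho=\sum_\ell\langle\Delta,\varphi_\ell\rangle^2/\lambda_\ell$.

The first result needs no assumption beyond those of model (1.1).

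**Theorem 2.1** *Let $\Delta$ be fixed and let $d\to\infty$ in probability.*

*(i) If $d\le cn$ for some $c<2\vartheta r$, then $\hat k_n-k^*=O_P(1)$.*

*(ii) If $d/n\to0$ in probability, then for all integers $M\ge1$,*
$$\limsup_{n\to\infty}\mathbb P\big(|\check k_n-k^*|\ge M\big)\le\frac1{\theta_0\vartheta\rho M}.$$
*In particular, $\mathbb P(\check k_n=k^*)\to1$ if $\rho=\infty$.*

The condition $\rho=\infty$ cannot be weakened. For Gaussian errors with $\rho<\infty$, the laws of the data under $k^*$ and $k^*+1$ are at a fixed total variation distance smaller than one, so no estimator is asymptotically exact at both.

The limit distributions have a common form. For independent, identically distributed $\xi_i$ with mean zero and unit variance, let $S_m=-(\xi_1+\dots+\xi_m)$ for $m\ge0$ and $S_m=\xi_{m+1}+\dots+\xi_0$ for $m<0$. Let $\delta_n\to\delta\in[0,\infty]$ and $p_\pm>0$. We say that $\check k_n$ has *limit type* $(\delta_n^2;p_-,p_+)$ if
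$$\begin{aligned}
\delta_n^2(\check k_n-k^*)&\xrightarrow{\mathcal D}\arg\max_{t\in\mathbb R}\{W(t)-p_-t^--p_+t^+\}&&\text{when }\delta=0,\\
\check k_n-k^*&\xrightarrow{\mathcal D}\arg\max_{m\in\mathbb Z}\{S_m-\delta p_-m^--\delta p_+m^+\}&&\text{when }0<\delta<\infty,\\
\mathbb P(\check k_n=k^*)&\to1&&\text{when }\delta=\infty.
\end{aligned}$$

For general errors we assume that, for some $\kappa>0$,
$$\mathbb E|\langle Y_1,b\rangle|\ge\kappa\langle b,Kb\rangle^{1/2}\qquad\text{for all }b. \tag{2.2}$$
This holds if the projections of $Y_1$ have bounded kurtosis. It also holds for Gaussian scale mixtures with finite variance.

**Theorem 2.2** *Let $\Delta=a_nh$ for a fixed $h$ with $\|K^{-1/2}h\|=1$, so that $\rho=a_n^2$, where $a_n>0$ is constant or tends to zero. Put $\xi_i=\sum_\ell\lambda_\ell^{-1}\langle h,\varphi_\ell\rangle\langle Y_i,\varphi_\ell\rangle$. If $a_n$ is constant, let $\xi_1$ have a continuous distribution. Assume (2.2), and let $d\to\infty$ in probability with $d\le\bar d$, where $\bar d$ is nonrandom and*
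$$\bar d+\frac1{\lambda_{\bar d}}\sum_{\ell>\bar d}\lambda_\ell+\log n=o(n\rho). \tag{2.3}$$
*Then $\hat k_n$ has limit type $(\rho;1-\theta,\theta)$ and $\tilde k_n$ has limit type $(\rho;\frac12,\frac12)$.*

For polynomially or exponentially decaying eigenvalues and a fixed change, (2.3) just says $\bar d=o(n)$. Within this range the choice of $d$ has no effect on the limit.

For Gaussian errors with known $\mu$, $\Delta$ and $K$, the log–likelihood ratio of $k^*+m$ to $k^*$ is distributed as $\sqrt\rho\,S_m-\rho|m|/2$. Hence $\tilde k_n$ has the limit law of the maximum likelihood estimator with all nuisance parameters known (Hinkley, 1970). The estimator of Aue *et al.* (2018) has $\|\Delta\|^4/\langle\Delta,K\Delta\rangle$ in place of $\rho$. By the Cauchy–Schwarz inequality this is strictly smaller unless $\Delta$ is an eigenfunction of $K$.

For Gaussian errors we can go beyond (2.3). We consider three kinds of change.

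(A) $\Delta$ is fixed, and $\rho_n=\rho\in(0,\infty]$.

(B) $\Delta=a_nh$ with $h$ fixed and $\|K^{-1/2}h\|=1$, and $\rho_n=a_n^2\to0$.

(C) $\Delta=a_nh$ with $h$ fixed in the closed span of the $\varphi_\ell$, where $\lambda_\ell\sim C_1\ell^{-\alpha}$ and $\sum_{\ell\le j}\langle h,\varphi_\ell\rangle^2/\lambda_\ell\sim C_2j^\beta$ with $0<\beta<\alpha$. Here $\rho_n=C_2a_n^2d^\beta\to0$ and $d=O(n\rho_n)$.

Cases (A) and (B) place no condition on $K$. Let $d\to\infty$ be nonrandom, put $c_n=d/n$, and assume
$$c_n\to c<1,\qquad \frac{c_n(1+\vartheta\rho_n)}{c_n+\vartheta\rho_n}\to\gamma,\qquad \frac{n\rho_n}{\sqrt{d\log n}+\log n}\to\infty. \tag{2.4}$$
For $\rho_n=\infty$ all formulas are read as limits, so that $\gamma=c$. Reversing time shows that there is no loss in taking $\theta\le1/2$.

**Theorem 2.3** *Let the errors be Gaussian and $\theta\le1/2$. Assume (2.4) and one of (A), (B), (C). The following hold with standard normal $\xi_i$.*

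*(i) $\tilde k_n$ has limit type $\Big(\dfrac{(1-c_n)\rho_n^2}{\rho_n+c_n/\vartheta};\dfrac12,\dfrac12\Big)$.*

*(ii) If $\gamma<2\theta$, then $\hat k_n$ has limit type $\Big(\dfrac{\rho_n+c_n/\vartheta}{1-c_n};\,1-\theta-\dfrac\gamma2,\,\theta-\dfrac\gamma2\Big)$.*

*(iii) If $\gamma\ge2\theta$, then*
$$\frac{\hat k_n}n\xrightarrow{P}\theta+(1-\theta)\frac{\gamma-2\theta}{2(\gamma-\theta)}.$$

*(iv) In case (A), let $\theta<1/2$, let $\Delta$ lie in the range of $K$, and let $d=d^*+o(n^{2/3})$ with $d^*$ given by (2.5). Then, with $\delta^2=(\rho+c/\vartheta)/(1-c)$,*
$$\Big(\frac{\theta\delta}{2(1-\theta)n}\Big)^{2/3}(\hat k_n-k^*)\xrightarrow{\mathcal D}\arg\max_{t\ge0}\{W(t)-t^2\}.$$

For $\theta<1/2$, the boundary $\gamma=2\theta$ corresponds to
$$d^*=\frac{2\theta\vartheta\, n\rho_n}{1-2\theta+\vartheta\rho_n}. \tag{2.5}$$
Thus $\hat k_n/n$ is consistent if and only if $\lim d/d^*\le1$. For $\rho=\infty$ we have $d^*=2\theta n$. The change is then found exactly with up to twice as many components as there are curves in the shorter segment, and beyond that point the estimator is inconsistent.

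The weighted estimator has no such transition. By (i), when $\rho_n$ is finite it retains the full size $\rho_n$ if and only if $d=o(n\rho_n)$. The order $n\rho$ in (2.3) is therefore sharp.

All our results use the independence of the errors, and the sharp threshold is proved only for Gaussian errors. For shrinking changes we require $\log n$ where Theorem 1.1 has $\log\log n$.

## 3 Finite sample behavior

The probability of missing the change–point obeys a bound that is uniform over all error distributions. Let
$$t_d=\min_{0\le j<d}\ \frac1{d-j}\sum_{\ell>j}\lambda_\ell .$$

**Theorem 3.1** *There is a constant $C$, depending only on $\theta$, such that in model (1.1), for all $n$ and all nonrandom $d\ge1$,*
$$\mathbb P(\check k_n\ne k^*)\le C\Big(\frac1{\rho(t_d)}+\frac dn\Big).$$

We illustrate the results with the processes simulated by Aue *et al.* (2009), who used $d=2$ and $d=3$. Let the errors be Brownian bridges and $\Delta(t)=at$ with $0<a\le1$. Then $\langle\Delta,\varphi_\ell\rangle^2/\lambda_\ell=2a^2$ for every $\ell$, so each component is as informative as the first. Since $t_d=O(d^{-2})$, the bound is of order $1/(a^2d)+d/n$. With $d\approx\sqrt n/a$, the change is located exactly with probability tending to one whenever $a\sqrt n\to\infty$.

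More generally, for $K$ and $h$ as in (C), $\rho(t_d)$ is at least of order $a_n^2d^\beta$. A suitable $d$ then gives exact recovery whenever $a_nn^{\beta/2}\to\infty$. For $\beta>1$ this includes changes whose norm is much smaller than $n^{-1/2}$.

If the errors are Brownian motions and $\Delta(t)=t$, then $\rho=1$. For $\theta=1/4$, formula (2.5) gives $d^*=3n/22$, which is about eight at $n=60$. The threshold can thus fall among values of $d$ used in practice.

For Gaussian errors, the effect of estimating the eigenfunctions is carried by a single number.

**Theorem 3.2** *Let the errors be Gaussian and let $1\le d\le n-2$ be nonrandom. The conditional law of $(\hat Q_n(k):1\le k<n)$ given $\hat Q_n(k^*)$ depends only on $n$, $d$ and $k^*$.*

The conditional confidence sets of Worsley (1986) and Siegmund (1988) therefore extend to curves. One retains each $k$ for which $\max_j\hat Q_n(j)/\{j(n-j)\}$ does not exceed its conditional quantile given $\hat Q_n(k)$, computed under $k^*=k$. The coverage is at least the nominal level for all $n$, $\mu$, $\Delta$ and $K$.

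## 4 Proofs

Subsection 4.1 derives the identities and inequalities on which everything rests. The remaining subsections prove the theorems. Constants $C$ depend only on $\theta$, and we take $n$ so large that each segment has at least four observations.

### 4.1 Preliminary calculations

Define $\mathbf X:\mathcal L^2(\mathcal T)\to\mathbb R^n$ by $\mathbf Xb=(\langle X_i-\bar X_n,b\rangle)_{i\le n}$, so that $\mathbf X^*\mathbf X=n\hat K$. Let $P$ be the projection onto the span of the orthonormal vectors $(n\hat\lambda_\ell)^{-1/2}\mathbf X\hat\varphi_\ell$, $\ell\le d$. It annihilates $\mathbf 1=(1,\dots,1)^T$. If $u^{(k)}$ has entries $\mathbb I\{i\le k\}-k/n$, then
$$\hat Q_n(k)=\|Pu^{(k)}\|^2,\qquad \|u^{(k)}\|^2=k(n-k)/n.$$
Write $u=u^{(k^*)}$, and note that $X_i-\bar X_n=Y_i-\bar Y_n-u_i\Delta$.

Let $\Pi$ be the projection onto $L=\{\mathbf 1,u\}^\perp$, the vectors that sum to zero on each segment. Put $R^2=\|Pu\|^2/\|u\|^2$ and $\varepsilon=\Pi Pu$. Then
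$$Pu=R^2u+\varepsilon,\qquad \|\varepsilon\|^2=R^2(1-R^2)\|u\|^2.$$

Let $k=k^*+m$ with $m\neq0$ and $1\le k<n$. Denote by $N$ the length of the segment on the side of $m$, so $N=n-k^*$ for $m>0$ and $N=k^*$ for $m<0$. Put $x=|m|/N$ and $\omega=2(n-N)/n=2\|u\|^2/N$. Let $e_m$ have entries $\mathbb I\{i\le k\}-\mathbb I\{i\le k^*\}$, and set
$$Z_m=\langle\varepsilon,e_m\rangle,\qquad q_m=\|P\Pi e_m\|^2/\|\Pi e_m\|^2.$$
Since $u^{(k)}=(1-x)u+\Pi e_m$ and $\|\Pi e_m\|^2=|m|(1-x)$,
$$\hat Q_n(k)=(1-x)^2R^2\|u\|^2+2(1-x)Z_m+|m|(1-x)q_m .$$
It follows that $\hat k_n-k^*$ and $\tilde k_n-k^*$ maximize, respectively,
$$\hat Q_n(k)-\hat Q_n(k^*)=(1-x)\big[2Z_m-|m|(\omega R^2-q_m)\big]-x^2R^2\|u\|^2, \tag{4.1}$$
$$\|u\|^2\Big(\frac{\hat Q_n(k)}{\|u^{(k)}\|^2}-R^2\Big)=\frac{n-N}{n-N+|m|}\big[2Z_m-|m|(R^2-q_m)\big], \tag{4.2}$$
both of which vanish at $m=0$. Put $\omega'=\omega$ for $\hat k_n$ and $\omega'=1$ for $\tilde k_n$. In both cases, $\check k_n=k^*+m$ with $m\ne0$ implies $2Z_m/|m|\ge\omega'R^2-q_m$.

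The singular value decomposition of $\mathbf X$ gives
$$\|(I-P)\mathbf Xb\|^2\le n\hat\lambda_{d+1}\|b\|^2\le\frac nd\,\|b\|^2\operatorname{tr}\hat K. \tag{4.3}$$

Let $\mathcal S$ be the $\sigma$-field generated by the two segments as unordered samples. Given $\mathcal S$, each segment is in uniformly random order. The quantities $\bar X_n$, $\hat K$, $d$, $\mathbf X^*u$ and $R^2$ are $\mathcal S$-measurable. Call a random $y\in L$ *symmetric* if, on each segment, $y_i$ is obtained by applying one $\mathcal S$-measurable function to $X_i$. The vector $\varepsilon$ is symmetric.

**Lemma 4.1** *Let $m$ range over one side of $0$. Let $y$ be symmetric, with mean square $\tau^2$ on that segment. For integers $M\ge1$ and $\mathcal S$-measurable $t>0$,*
$$\mathbb P\Big(\max_{|m|\ge M}\frac{|\langle y,e_m\rangle|}{|m|}\ge t\,\Big|\,\mathcal S\Big)\le\frac{\tau^2}{Mt^2}, \tag{4.4}$$
$$\mathbb P\Big(\max_{|m|\le M}|\langle y,e_m\rangle|\ge t\,\Big|\,\mathcal S\Big)\le\frac{4M\tau^2}{t^2}, \tag{4.5}$$
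$$\mathbb P\Big(\max_{M\le|m|\le N-M}q_m\ge\frac d{N-1}+t\,\Big|\,\mathcal S\Big)\le C\Big(\frac d{nt}\min\Big\{1,\frac1{Mt}\Big\}+\frac{d\log n}{(nt)^2}\Big). \tag{4.6}$$

**Proof.** The mean of the first $j$ draws without replacement is a reverse martingale in $j$ (Serfling, 1974), with variance $\tau^2(N-j)/\{j(N-1)\}$. Doob's inequality gives (4.4).

The sum of the first $j$ draws equals $-(N-j)$ times the mean of the last $N-j$. For $M\le N/2$, Doob's inequality applied to these means bounds the left side of (4.5) by $(N-1)M\tau^2/\{(N-M)t^2\}\le2M\tau^2/t^2$. For $M>N/2$, apply this bound from both ends of the segment. Inequality (4.6) is verified in Appendix A. □

**Lemma 4.2** *Let $\sigma_n,\delta_n>0$ be nonrandom, with $\delta_n\to\delta<\infty$ and $n\delta_n^2\to\infty$. If $\delta>0$, let $\xi_1$ have a continuous distribution. Suppose that*

*(a) $\|\varepsilon\|^2=O_P(n\sigma_n^2)$, and for a copy of the walk $S$ and every $A>0$,*
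$$\max_{|m|\le A/\delta_n^2}|Z_m/\sigma_n-S_m|=o_P(1/\delta_n);$$

*(b) $(\omega'R^2-q_m)/(2\sigma_n\delta_n)\to p_\pm>0$ in probability, uniformly over $\pm m>0$, and in the case of $\hat k_n$ also $R^2=O_P(\sigma_n\delta_n)$.*

*Then $\check k_n$ has limit type $(\delta_n^2;p_-,p_+)$.*

**Proof.** By (b), with probability tending to one a maximizer $m\ne0$ must satisfy $Z_m/|m|\ge\frac12\sigma_n\delta_n\min(p_-,p_+)$. By (4.4) and (a), the conditional probability that this happens for some $|m|\ge M$ is $O_P(1)/(M\delta_n^2)$. Hence $\delta_n^2(\check k_n-k^*)$ is tight.

On $|m|\le A/\delta_n^2=o(n)$, the factors in front of the brackets in (4.1) and (4.2) tend to one. After multiplication by $\delta_n/(2\sigma_n)$, the last term of (4.1) is $O_P(1/(n\delta_n^2))$. The rescaled criterion therefore equals
$$\delta_nS_m-\delta_n^2(p_-m^-+p_+m^+)+o_P(1)$$
uniformly on this range. It converges to the required process, by Donsker's theorem if $\delta=0$. The limit has an almost surely unique maximizer, so the argmax continuous mapping theorem applies. □

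### 4.2 Proofs of Theorems 2.1 and 3.1

Put $b_t=-(K+t)^{-1}\Delta/\rho(t)$. Then $\langle\Delta,b_t\rangle=-1$, so
$$\mathbf Xb_t=u+(\langle Y_i-\bar Y_n,b_t\rangle)_{i\le n},\qquad \langle b_t,Kb_t\rangle+t\|b_t\|^2=1/\rho(t).$$

**Proof of Theorem 2.1.** For fixed $s$ and $t$, the law of large numbers gives
$$n^{-1}\|u-s\mathbf Xb_t\|^2\le\vartheta(1-s)^2+s^2/\rho(t)+o_P(1).$$
The minimum over $s$ of the nonrandom part is $\vartheta/(1+\vartheta\rho(t))$. By (4.3), $\|(I-P)\mathbf Xb_t\|^2=o_P(n)$. Since $\|(I-P)u\|^2=(1-R^2)\|u\|^2$ and $t>0$ is arbitrary,
$$R^2\ge r+o_P(1). \tag{4.7}$$
Only $d\to\infty$ was used here.

(i) Let $\eta=(2\vartheta r-c)/4$. By (4.7),
$$\omega R^2-\frac d{N-1}\ge\frac nN(2\vartheta r-c)+o_P(1)\ge4\eta+o_P(1).$$
Apply (4.4) with $y=\varepsilon$, and (4.6), both with $t=\eta$. The probability of a maximizer with $M\le|m|\le N-M$ is then at most $C/(M\eta^2)+o(1)$. For $|m|>N-M$ we have $\hat Q_n(k)\le\|u^{(k)}\|^2\le M$, whereas $\hat Q_n(k^*)\to\infty$ in probability. This proves tightness.

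(ii) By (4.6) with $M=1$, $\max_mq_m=o_P(1)$. So for any $\eta\in(0,1)$, with probability tending to one, a maximizer $m\ne0$ satisfies $Z_m/|m|\ge(1-\eta)\omega'R^2/2$. The values of $N\tau^2$ for $y=\varepsilon$ on the two sides add up to $\|\varepsilon\|^2$. By (4.4), the conditional probability that the last inequality holds for some $|m|\ge M$ is thus at most
$$\frac{1-R^2}{(1-\eta)^2MR^2}\ \max_\pm\frac{2\omega}{\omega'^2}.$$
The maximum tends to $1/\theta_0$ for $\hat k_n$, and to $4(1-\theta_0)\le1/\theta_0$ for $\tilde k_n$. Now use (4.7) and $(1-r)/r=1/(\vartheta\rho)$, and let $\eta\to0$. □

**Proof of Theorem 3.1.** By enlarging $C$ we may assume that $n$ is large and that $d/(N-1)\le\theta_0/8$ on both sides.

Let $0\le j<d$. The sum $\sum_{\ell>j+1}\hat\lambda_\ell$ is at most the trace of $\hat K$ on the orthogonal complement of $\Delta,\varphi_1,\dots,\varphi_j$. This trace has expectation at most $\sum_{\ell>j}\lambda_\ell$. Hence $\mathbb E\hat\lambda_{d+1}\le t_d$. By (4.3) with $b=b_{t_d}$,
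$$\mathbb E\|(I-P)u\|^2\le2n\big(\langle b,Kb\rangle+t_d\|b\|^2\big)=2n/\rho(t_d).$$
Therefore $\mathbb E(1-R^2)\le C/\rho(t_d)$.

If $R^2>1/2$, $\max_mq_m<\theta_0/4$ and $\max_m|Z_m|/|m|<\theta_0/8$, then (4.1) and (4.2) are negative for all $m\ne0$. By Markov's inequality, (4.4) and (4.6), one of these three conditions fails with probability at most $C\,\mathbb E(1-R^2)+Cd/n$. □

### 4.3 Proof of Theorem 2.2

Write $a=a_n$, $\lambda=\lambda_{\bar d}$ and $\nu=\operatorname{tr}\{K(K+\lambda)^{-1}\}$. By (2.3), $\nu=o(na^2)$. We use the notation
$$\|b\|_K=\langle b,Kb\rangle^{1/2},\qquad\|b\|_*=\|(K+\lambda)^{1/2}b\|,\qquad|z|_*=\|(K+\lambda)^{-1/2}z\|.$$
The next lemma adapts the small-ball method of Koltchinskii and Mendelson (2015).

**Lemma 4.3** *With probability tending to one,*
$$\|Py\|\le\frac4{\kappa\sqrt n}\,|\mathbf X^*y|_*\qquad\text{for all }y\in\mathbb R^n. \tag{4.8}$$

**Proof.** Let $\mathbf Yb=(\langle Y_i,b\rangle)_{i\le n}$. Symmetrization and the contraction principle (Ledoux and Talagrand, 1991, Theorem 4.12) give
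$$\mathbb E\sup_{\|b\|_*\le1}\Big|\frac1n\sum_i|\langle Y_i,b\rangle|-\mathbb E|\langle Y_1,b\rangle|\Big|\le4\sqrt{\nu/n}.$$
For a nonrandom unit vector $v$ we have $\mathbb E|\sum_iv_iY_i|_*^2=\nu$. As $I-\Pi$ has rank two, $\|(I-\Pi)\mathbf Yb\|\le O_P(\sqrt\nu)\|b\|_*$ uniformly in $b$. Since $\Pi\mathbf X=\Pi\mathbf Y$, condition (2.2) yields, again uniformly in $b$,
$$n^{-1/2}\|\mathbf Xb\|\ge\kappa\|b\|_K-o_P(1)\|b\|_*.$$

On the span of $\varphi_1,\dots,\varphi_{\bar d}$ we have $\lambda\|b\|^2\le\|b\|_K^2$. The min–max principle thus gives $\hat\lambda_{\bar d}\ge\kappa^2\lambda/4$ with probability tending to one. For $b$ in the span of $\hat\varphi_1,\dots,\hat\varphi_d$ it follows that
$$\|b\|_*\le\|b\|_K+\sqrt\lambda\|b\|\le\frac3{\kappa\sqrt n}\|\mathbf Xb\|+o_P(1)\|b\|_*.$$
Finally, $\|Py\|$ is the supremum of $\langle\mathbf X^*y,b\rangle/\|\mathbf Xb\|$ over these $b$. □

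Put $\vartheta_n=\|u\|^2/n$, $\xi=(\xi_1,\dots,\xi_n)^T$ and
$$\sigma_n=\frac{\vartheta_na}{1+\vartheta_na^2},\qquad g=\sigma_n(au-\xi),\qquad\text{so that}\quad u-g=\frac{u+\vartheta_na\xi}{1+\vartheta_na^2}.$$

**Lemma 4.4** $\|Pu-g\|=o_P(a\sqrt n)$.

**Proof.** We bound the two terms of $Pu-g=P(u-g)-(I-P)g$.

Let $b^J=\sum_{\ell\le J}\lambda_\ell^{-1}\langle h,\varphi_\ell\rangle\varphi_\ell$. The entries of $\mathbf Xb^J$ are $\langle Y_i-\bar Y_n,b^J\rangle-au_i\langle h,b^J\rangle$, and
$$\mathbb E(\xi_1-\langle Y_1,b^J\rangle)^2=1-\langle h,b^J\rangle\to0\qquad(J\to\infty).$$
So $\limsup_nn^{-1}\mathbb E\|\xi-au-\mathbf Xb^J\|^2$ is arbitrarily small for large $J$. For fixed $J$, (4.3) gives $\|(I-P)\mathbf Xb^J\|^2=o_P(n)$. Hence $\|(I-P)g\|=o_P(a\sqrt n)$.

Next, given $\eta>0$, write $\xi_i=\xi_i'+\xi_i''$, where $\xi_i'$ is a bounded centered function of $\xi_i$ and $\mathbb E\xi_1''^2\le\eta^2$. Let $y=u+\vartheta_na\xi'$. Since $\mathbb E\xi_1Y_1=h$,
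$$\mathbf X^*y=\sum_iu_iY_i+\vartheta_na\Big[\sum_i(\xi_i'Y_i-\mathbb E\xi_1'Y_1)-n\mathbb E\xi_1''Y_1-\bar Y_n\sum_i\xi_i'-ah\sum_iu_i\xi_i'\Big].$$
In the norm $|\cdot|_*$, the first two sums are $O_P(\sqrt{n\nu})=o_P(an)$. By the Cauchy–Schwarz inequality, $|\mathbb E\xi_1''Y_1|_*\le\eta$. The last two terms in the bracket are $O_P(\sqrt\nu)$ and $O_P(\sqrt n)$, because $|h|_*\le1$. Thus $|\mathbf X^*y|_*\le(\eta+o_P(1))an$.

By (4.8) and $\|P\xi''\|\le\|\xi''\|$,
$$\|P(u-g)\|\le\{(4/\kappa+1)\eta+o_P(1)\}a\sqrt n.$$
As $\eta$ is arbitrary, the lemma follows. □

**Proof of Theorem 2.2.** We verify Lemma 4.2 with $\delta_n=a$. Since $\|g\|^2=n\sigma_n^2(1+\vartheta_na^2)(1+o_P(1))$, Lemma 4.4 gives
$$R^2=\|Pu\|^2/\|u\|^2=\sigma_na(1+o_P(1)).$$
By (4.6) and (2.3), $\max_mq_m=o_P(a^2)$. This proves (b).

The vector $y=\varepsilon/\sigma_n+\Pi\xi=\Pi(Pu-g)/\sigma_n$ is symmetric, and $\|y\|^2=o_P(n)$. By (4.5), $\langle y,e_m\rangle=o_P(1/a)$ uniformly over $|m|\le A/a^2$. On the same range, $\langle\xi-\Pi\xi,e_m\rangle=O_P(|m|/\sqrt n)=o_P(1/a)$. Hence (a) holds with $S_m=-\langle\xi,e_m\rangle$. □

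### 4.4 Proofs of Theorems 3.2 and 2.3

For Gaussian errors, $\hat K$ has rank $n-1$ almost surely, so $P$ has rank $d$.

**Proof of Theorem 3.2.** Let $O$ be an orthogonal matrix fixing $\mathbf 1$ and $u$. The curves $\sum_jO_{ij}X_j$, $i\le n$, have the same joint law as the data. They have the same $\hat K$ and $R^2$, and their projection is $OPO^T$. The conditional law of $P$ given $R^2$ is therefore invariant under the orthogonal group of $L$.

If $R>0$, the range of $P$ is the orthogonal sum of the line through $Pu=R^2u+\varepsilon$ and a $(d-1)$-dimensional space. Vectors in the latter are orthogonal to $u$, so they lie in $L$ and are orthogonal to $\varepsilon$. The norm of $\varepsilon$ is determined by $R^2$. If $R=0$, the range is a $d$-dimensional subspace of $L$. In both cases the group acts transitively on the possible projections with a given $R^2$. A compact group acting transitively has only one invariant probability measure, which proves the theorem. □

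**Proof of Theorem 2.3.** Let
$$r_n=\frac{\vartheta\rho_n}{1+\vartheta\rho_n},\qquad s_n=c_n+(1-c_n)r_n.$$
Then $c_n/s_n\to\gamma$ by (2.4).

By invariance, $q_m$ is distributed as $\zeta^TP\zeta/\|\zeta\|^2$, where $\zeta$ is standard normal on $L$ and independent of $P$. The eigenvalues of $\Pi P\Pi$ lie in $[0,1]$ and add up to $d-R^2$. For weights $w_i\in[0,1]$ and independent standard normal $\zeta_i$, Lemma 1 of Laurent and Massart (2000) gives
$$\mathbb P\Big(\Big|\sum w_i(\zeta_i^2-1)\Big|>2\big(z\textstyle\sum w_i\big)^{1/2}+2z\Big)\le2e^{-z}.$$
Apply this to the numerator and the denominator with $z=2\log n$, and take a union bound over $m$. We obtain
$$\max_m|q_m-c_n|=O_P\big((\sqrt{d\log n}+\log n)/n\big)=o_P(r_n). \tag{4.9}$$
Appendix B shows that
$$R^2=s_n+o_P(r_n), \tag{4.10}$$
and that the remainder is $O_P(n^{-1/2})$ under the assumptions of (iv).

*Parts (i) and (ii).* If $\rho=\infty$, then $R^2\to1$ in probability, and $\max_m|Z_m|/|m|=o_P(1)$ by (4.4). Also $\omega'R^2-q_m=\omega'-c+o_P(1)$, which is bounded away from zero in both parts. So $\mathbb P(\check k_n=k^*)\to1$.

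Otherwise $\rho_n$ is bounded and $s_n$ stays away from one. Put $\sigma_n^2=\vartheta s_n(1-s_n)$, so that $\|\varepsilon\|^2=n\sigma_n^2(1+o_P(1))$. The direction of $\varepsilon$ is uniform in $L$. On an enlarged probability space we may therefore write
$$\varepsilon=-\|\varepsilon\|\,\Pi\xi/\|\Pi\xi\|=-\sigma_n(1+o_P(1))\,\Pi\xi,$$
with $\xi$ standard normal in $\mathbb R^n$. This gives condition (a) of Lemma 4.2 whenever $n\delta_n^2\to\infty$.

By (4.9) and (4.10), condition (b) holds for $\tilde k_n$ with $\delta_n=(s_n-c_n)/\sigma_n$ and $p_\pm=1/2$. For $\hat k_n$ it holds with $\delta_n=s_n/\sigma_n$, $p_-=1-\theta-\gamma/2$ and $p_+=\theta-\gamma/2$. Substituting $s_n$ gives the stated values of $\delta_n^2$, and (2.4) implies $n\delta_n^2\to\infty$ in both cases.

*Part (iii).* By (4.5), $\max_m|Z_m|=O_P(\sqrt{ns_n})=o_P(ns_n)$. Hence (4.1) divided by $Ns_n$ equals
$$x(1-x)(\gamma-\omega)-\omega x^2/2+o_P(1),$$
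uniformly in $m$. On the left, $\omega\to2(1-\theta)\ge1\ge\gamma$, so the limit is negative for $x>0$. On the right, $\omega\to2\theta$, and the limit has its unique maximum at $x=(\gamma-2\theta)/\{2(\gamma-\theta)\}$.

*Part (iv).* The quantity $2\theta s_n-c_n$ is affine in $c_n$ and vanishes at $d=d^*$. It is therefore $o(n^{-1/3})$. Let $s=\lim s_n$ and $v=s\theta/(1-\theta)$. By (4.9) and the refined form of (4.10), the criterion (4.1) equals
$$2(1-x)Z_m+m\,o_P(n^{-1/3})-(v+o_P(1))m^2/n,$$
uniformly over $m>0$.

Outside one event of vanishing probability, a maximizer in $[M,2M)$ with $M\ge n^{2/3}$ requires $\max_{0<m\le2M}|Z_m|\ge vM^2/(4n)$. By (4.5) this has probability $O(n^2/M^3)$. Summing over dyadic $M$ shows that the maximizer over $m\ge0$ is $O_P(n^{2/3})$.

Put $m_n=(2\sigma_nn/v)^{2/3}$. At $m=\lfloor tm_n\rfloor$, the criterion divided by $2\sigma_n\sqrt{m_n}$ converges weakly to $W(t)-t^2$ on compact subsets of $[0,\infty)$. This process almost surely has a unique maximizer and a positive maximum. The maximum of the criterion on the right is thus of exact order $n^{1/3}$.

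On the left we have $\gamma<2(1-\theta)$, so the tightness argument of Lemma 4.2 shows that the maximum there is $O_P(1)$. Hence $(\hat k_n-k^*)/m_n$ has the stated limit. The norming agrees with (iv) because $s_n/\sigma_n\to\delta$. □

## Appendices

## A Verification of inequality (4.6)

Number the segment $1,\dots,N$, starting at the change–point, and take $m>0$ without loss of generality. Let $B$ be the corresponding diagonal block of $\Pi P\Pi$. Its rows sum to zero, and $0\preceq B\preceq I$. Hence $\sum_{i,j}B_{ij}^2\le T\le d$, where $T=\operatorname{tr}B$. Given $\mathcal S$, the matrix $B$ is a fixed matrix with uniformly permuted indices. All moments below are conditional on $\mathcal S$.

We have $q_m=N\{m(N-m)\}^{-1}\sum_{i,j\le m}B_{ij}$. Reversing the order of the segment exchanges $q_m$ and $q_{N-m}$, so it suffices to consider $m\le N/2$. Let $A_m$ be the mean of $B_{ii}$ over $i\le m$. For $m\ge2$, let $V_m$ be the mean of $B_{ij}$ over distinct $i,j\le m$. Both are reverse martingales, with $\mathbb EA_m=T/N$ and $\mathbb EV_m=-T/\{N(N-1)\}$. Therefore
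$$\Big|q_m-\frac T{N-1}\Big|\le2|A_m-\mathbb EA_m|+2(m-1)|V_m-\mathbb EV_m|,$$
where the second term is absent for $m=1$. Since $\mathbb E|A_M-\mathbb EA_M|\le2T/N$ and $\operatorname{Var}A_M\le T/(NM)$, Doob's inequalities give the first term of (4.6).

For $V_m$, define, with sums over distinct indices,
$$\Sigma_2=\sum B_{ij}^2,\qquad\Sigma_3=\sum B_{ij}B_{ik},\qquad\Sigma_4=\sum B_{ij}B_{kl}.$$
The zero row sums imply $\Sigma_3=\sum_iB_{ii}^2-\Sigma_2$ and $2\Sigma_2+4\Sigma_3+\Sigma_4=T^2$. Thus $\Sigma_2\le T$, $|\Sigma_3|\le T$ and $\Sigma_4\le T^2+4T$.

Let $\pi_j$ be the probability that $j$ given items are all among the first $m$. Then $\pi_4\le\pi_3\le\pi_2$ and $\pi_4\le\pi_2^2$, so
$$\operatorname{Var}\{m(m-1)V_m\}=2\pi_2\Sigma_2+4\pi_3\Sigma_3+\pi_4\Sigma_4-\pi_2^2T^2\le10\pi_2T.$$
As $\pi_2=m(m-1)/\{N(N-1)\}$, Doob's inequality gives, for $J\ge2$,
$$\mathbb P\Big(\max_{J\le m<2J}(m-1)|V_m-\mathbb EV_m|\ge t\,\Big|\,\mathcal S\Big)\le\frac{40\,T}{N(N-1)t^2}.$$
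Summing over the $O(\log n)$ dyadic values of $J$ gives the second term of (4.6). □

## B Verification of equation (4.10)

In case (A) with $\rho=\infty$, equation (4.10) is (4.7). Two lemmas cover the remaining cases.

**Lemma B.1** *Equation (4.10) holds in case (A) with $\rho<\infty$ and in case (B). Under the assumptions of Theorem 2.3(iv), the remainder is $O_P(n^{-1/2})$.*

**Proof.** Write $\Delta=ah$ with $a^2=\rho_n$. In an orthonormal basis of $\mathbf 1^\perp$, the centered data become $X_i'=Y_i'-U_i\Delta$, $i\le n-1$. Here the $Y_i'$ are independent copies of $Y_1$, and $U$ is the coordinate vector of $u$. By rotation invariance, the law $\mathbb P_t$ of $R^2=\|PU\|^2/\|U\|^2$ depends on $U$ only through $t=\|U\|$.

The Cameron–Martin formula and the Cauchy–Schwarz inequality give, for all Borel sets $A$,
$$\mathbb P_{\|u\|}(A)^2\le\exp\{a^2(t-\|u\|)^2\}\,\mathbb P_t(A).$$
Now let $U$ be random and independent of the $Y_i'$, with independent $N(0,w)$ entries, where $w=\|u\|^2/(n-1)=\vartheta+O(1/n)$. Then $\mathbb E(\|U\|-\|u\|)^2\le2w$, so $\|U\|$ is within distance one of $\|u\|$ with probability bounded away from zero. Since $a$ is bounded, events for $R^2$ whose probability tends to zero in the randomized model also have vanishing probability in the original one. It suffices to treat the randomized model.

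Let $\xi_i$ be the score of $Y_i'$ defined in Theorem 2.2. Write $U=G+H$, where
$$G_i=\frac{wa(aU_i-\xi_i)}{1+wa^2},\qquad H_i=\frac{U_i+wa\xi_i}{1+wa^2}.$$
The variable $H_i$ is uncorrelated with $X_i'$ and $G_i$. Hence $H$ is independent of $(P,G)$. With $r'=wa^2/(1+wa^2)=r_n(1+O(1/n))$, the variances of $G_i$ and $H_i$ are $wr'$ and $w(1-r')$. Consequently
$$\|PU\|^2=\|G\|^2-\|(I-P)G\|^2+w(1-r')d+O_P(\sqrt{nr_n}+\sqrt d).$$
Dividing by $\|U\|^2=wn(1+O_P(n^{-1/2}))$ yields
$$R^2=s_n+O_P\Big(\frac{\|(I-P)G\|^2+\sqrt{nr_n}+\sqrt d}n\Big).$$

The approximation by $b^J$ in the proof of Lemma 4.4 uses only $d\to\infty$, and it gives $\|(I-P)G\|^2=o_P(nr_n)$. Together with (2.4), this proves (4.10).

If $h=Kb$, then $G_i$ is a bounded multiple of $\langle X_i',b\rangle$. For $d$ of order $n$, (4.3) then gives $\|(I-P)G\|^2=O_P(1)$. This proves the refinement. □

**Lemma B.2** *Equation (4.10) holds in case (C).*

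**Proof.** Here $c_n/\rho_n$ tends to a finite limit $c'$, and we must show that $R^2/\rho_n\to\vartheta+c'$ in probability. Let
$$y=n^{-1}\mathbf X^*u=n^{-1}\sum_iu_iY_i-\vartheta_n\Delta,\qquad F_n(x)=\frac1{\vartheta_n\rho_n}\sum_{\ell:\ \hat\lambda_\ell\ge\lambda_d/x}\frac{\langle y,\hat\varphi_\ell\rangle^2}{\hat\lambda_\ell}.$$
The same sum over $\ell\le d$ equals $R^2/\rho_n$. Since $y$ lies in the range of $\hat K$, for $z>0$ and $t=z\lambda_d$ we have
$$\int_0^\infty\frac{dF_n(x)}{1+zx}=\frac{\langle y,(\hat K+t)^{-1}y\rangle}{\vartheta_n\rho_n}.$$

Put $\nu(t)=\operatorname{tr}\{K(K+t)^{-1}\}$. Because $\max(1,\beta)<\alpha$, integration by parts and dominated convergence give
$$\frac{\rho(t)}{\rho_n}\to\int_0^\infty\frac{d(x^{\beta/\alpha})}{1+zx},\qquad\frac{\nu(t)}d\to\int_0^\infty\frac{d(x^{1/\alpha})}{1+zx}.$$
In particular $\rho(t)\to0$ and $\nu(t)=o(n)$.

For $n$ independent centered Gaussian vectors with covariance $\Sigma$, $\|\Sigma\|\le1$, the sample second moment operator differs from $\Sigma$ by $O(\sqrt{\operatorname{tr}\Sigma/n}+\operatorname{tr}\Sigma/n)$ in expected operator norm (Koltchinskii and Lounici, 2017). Apply this to $(K+t)^{-1/2}Y_i$. The images of $\Delta$ and $\bar Y_n$ under $(K+t)^{-1/2}$ tend to zero in probability. Hence, uniformly as quadratic forms,
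$$\hat K+t=(1+o_P(1))(K+t).$$
The same relation holds for the inverses, and the min–max principle gives $\hat\lambda_d/\lambda_d\to1$ in probability.

The element $y$ is Gaussian with mean $-\vartheta_n\Delta$ and covariance $\vartheta_nK/n$. So $\langle y,(K+t)^{-1}y\rangle$ has mean $\vartheta_n^2\rho(t)+\vartheta_n\nu(t)/n$ and variance $O(\rho_n/n+d/n^2)=o(\rho_n^2)$. It follows that
$$\int_0^\infty\frac{dF_n(x)}{1+zx}\xrightarrow{P}\int_0^\infty\frac{dF(x)}{1+zx},\qquad F(x)=\vartheta x^{\beta/\alpha}+c'x^{1/\alpha}.$$

Every subsequence has a further subsequence along which this convergence is almost sure for all rational $z>0$. The continuity theorem for Stieltjes transforms then gives $F_n(x)\to F(x)$ in probability for every $x>0$. Finally, for each $\eta\in(0,1)$ we have $F_n(1-\eta)\le R^2/\rho_n\le F_n(1+\eta)$ with probability tending to one. Hence $R^2/\rho_n\to F(1)=\vartheta+c'$. □
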